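\documentclass[12pt]{amsart}
\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Bcal}{\mathcal{B}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[A short proof of the SLLN for random semigroups]
{A short proof of the Strong Law of Large Numbers \\ for uniformly bounded random perturbations \\ of a semigroup generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
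Let $-L_0$ be a possibly unbounded operator on a Banach space whose closure generates a strongly continuous semigroup.
Let $L_1,L_2,\ldots$ be i.i.d. random operators with mean $L_0$ such that the differences $L_k-L_0$ are uniformly bounded.
We give a short proof that, for each vector $x$, almost surely $e^{-L_1t/n}\ldots e^{-L_nt/n}x\to e^{-L_0t}x$ uniformly for $t$ in a segment.
For uniformly smooth spaces this is the Strong Law of Large Numbers of Dzhenzher and Sakbaev.
Our proof cuts the composition into blocks of a fixed length and applies the scalar law of large numbers to the errors of the blocks.
It needs no assumption on the Banach space.
\end{abstract}

\maketitle

\section{Introduction}

Compositions of independent random semigroups are a non-commutative counterpart of sums of independent random variables.
Laws of large numbers for them are studied, among other reasons, because they describe averaged quantum dynamics \cite{OSS19, GOSS}.
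Almost sure results go back at least to the random Trotter formula of Kurtz \cite{Kurtz}, which concerns semigroups on a Banach space switched by a jump process.

Dzhenzher and Sakbaev obtained the Strong Law of Large Numbers (SLLN) in the Strong Operator Topology (SOT) on uniformly smooth Banach spaces.
They treated first uniformly bounded i.i.d. generators \cite{DS25}, and then uniformly bounded i.i.d. perturbations of one unbounded generator \cite{DS26}.
Their argument combines Chernoff's product formula with a Burkholder-type martingale inequality, and in \cite[\S4]{DS26} they ask whether uniform smoothness can be weakened.
For bounded generators that are Bochner integrable in the operator norm, Komagorov \cite{Komagorov} proved the SLLN on every Banach space by means of an integral equation, Gr\"onwall's inequality and integration by parts.
His estimates involve the norms of the generators, so they do not cover \cite{DS26}.

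This note proves the main theorem of \cite{DS26} in an elementary way, and without uniform smoothness.
The idea is that a block of $m$ factors with a small time step differs from the mean semigroup, to first order, by a sum of $m$ centred i.i.d. operators.
So the error of a long block per unit time has small expectation.
The errors of different blocks are i.i.d. real random variables, and the total error is at most their sum.

Both ingredients are classical.
Telescoping along a compact orbit comes from Nelson's proof of the Trotter formula \cite{Nelson}; see also \cite[Theorem~VIII.30]{ReedSimon}.
Cutting into blocks of a fixed length is the easy half of the subadditive ergodic theorem \cite{Kingman}.
That almost sure product formulas can hold without geometric assumptions is already seen in \cite{Kurtz, Komagorov}.
What we contribute is the short argument.

In~\S\ref{s:basic} we fix the terminology and state the result (Theorem~\ref{t:main}).
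It is proved in~\S\ref{s:proof}, and~\S\ref{s:concl} compares the proof with the earlier ones.

\section{Basic notions and results}\label{s:basic}

Let $\Xcal$ be a real or complex Banach space, not necessarily separable.
Probability spaces are taken to be complete.

A \textbf{\emph{random operator}} $L$ is a linear operator that depends on a sample point, has a non-random dense domain $D(L)\subset\Xcal$, and is \emph{strongly measurable}: $Ly$ is Bochner measurable for each $y\in D(L)$.
Its expectation is given by the Bochner integrals $(\Expect L)y:=\Expect(Ly)$.
Independence and equality of distributions refer to the $\sigma$-algebra generated by the evaluations $L\mapsto Ly$.
We write $e^{-Lt}$ for the strongly continuous semigroup generated by the closure of $-L$, when there is one.

\begin{theorem}[SLLN for i.i.d. random semigroups; proved in \S\ref{s:proof}]\label{t:main}
Let $\Xcal$ be a Banach space, and let $L_0$ be a densely defined closable operator such that the closure of $-L_0$ generates a strongly continuous semigroup.
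Let $L_1,L_2,\ldots$ be i.i.d. random operators with the domain $D(L_0)$ such that
\[
    \Expect L_k=L_0 \qquad\text{and}\qquad \norm{L_k-L_0}\leq C
\]
for a non-random constant $C$.
Then for any $x\in\Xcal$ and $T>0$ almost surely
\[
    \lim_{n\to\infty}\sup_{t\in[0,T]}\norm{\left(e^{-L_1t/n}\ldots e^{-L_nt/n}-e^{-L_0t}\right)x}=0.
\]
\end{theorem}

The semigroups $e^{-L_kt}$ exist by the bounded perturbation theorem, recalled below.
Theorem~\ref{t:main} contains \cite[Theorem~2.1]{DS26}, since the bound $\norm{L_k-L_0}\leq C$ is part of the definition of the class $\mathcal{L}_{M,\gamma}$ used there.
The further assumptions of \cite{DS26}, such as uniform smoothness of $\Xcal$ and dissipativity of $-L_0$, are not needed.

In particular, the theorem applies to the trace class $\Tcal_1(\Hcal)$ of a separable Hilbert space $\Hcal$, which is not uniformly smooth when $\dim\Hcal\geq2$.
If the operators $G_k$ below are bounded Lindblad generators, then the factors are quantum channels.

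\begin{corollary}[SLLN for quantum channels]\label{c:channels}
Let $H$ be a self-adjoint operator on $\Hcal$, and let $A$ be the generator of the group $\rho\mapsto e^{-iHt}\rho e^{iHt}$ on $\Tcal_1(\Hcal)$.
Let $G_1,G_2,\ldots$ be i.i.d. random operators on $\Tcal_1(\Hcal)$ whose norms are bounded by a non-random constant.
Then for each $\rho\in\Tcal_1(\Hcal)$ almost surely
\[
    e^{(A+G_1)t/n}\ldots e^{(A+G_n)t/n}\rho\longrightarrow e^{(A+\Expect G_1)t}\rho
\]
in the trace norm, uniformly for $t$ in any segment $[0,T]$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:main} to $L_k=-A-G_k$ and $L_0=-A-\Expect G_1$.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

We use two textbook results.

\emph{Bounded perturbations} \cite[III.1.3, III.1.7, III.1.10]{EngelNagel}.
Let $A$ generate a strongly continuous semigroup $S$ with $\norm{S(t)}\leq e^{\beta t}$, and let $B$ be a bounded operator.
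Then $A+B$ generates a strongly continuous semigroup $U$ with $\norm{U(t)}\leq e^{(\beta+\norm{B})t}$, and
\begin{equation}\label{eq:duhamel}
    U(h)y-S(h)y=\int_0^h S(h-s)BU(s)y\,ds,\qquad y\in\Xcal.
\end{equation}
Moreover, $U(h)$ is the sum of the Dyson--Phillips series obtained by iterating~\eqref{eq:duhamel}.

\emph{The classical SLLN} of Kolmogorov and Mourier \cite[Corollary~7.10]{LedouxTalagrand}.
The averages of i.i.d. Bochner integrable random vectors converge almost surely to their expectation.
(Such vectors lie almost surely in one separable subspace, so $\Xcal$ need not be separable.)

\smallskip
Put $S(t):=e^{-L_0t}$ and $U_k(t):=e^{-L_kt}$, and let $B_k$ be the continuous extension of $L_0-L_k$ to $\Xcal$.
By density, the $B_k$ are i.i.d. random operators with $\Expect B_ky=0$ for all $y\in\Xcal$.

We may assume that \emph{all $S(t)$ and $U_k(t)$ are contractions}.
Indeed, take $M$ and $\beta$ with $\norm{S(t)}\leq Me^{\beta t}$, pass to the equivalent norm $\sup_{t\geq0}e^{-\beta t}\norm{S(t)y}$, and rename $MC$ as $C$.
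Then $\norm{B_k}\leq C$, $\norm{S(t)}\leq e^{\beta t}$ and $\norm{U_k(t)}\leq e^{(\beta+C)t}$.
Now add $(\beta+C)I$ to each of $L_0,L_1,\ldots$.
This keeps the $B_k$ and multiplies the difference in the theorem by $e^{-(\beta+C)t}$.

We apply the telescoping identity
\begin{equation}\label{eq:tel}
    V_1\ldots V_q-Q^q=\sum_{j=1}^q V_1\ldots V_{j-1}\,(V_j-Q)\,Q^{q-j}
\end{equation}
twice: first inside a block, and then across the blocks.

\begin{lemma}\label{l:block}
For integers $i\geq0$ and $m\geq1$, and for $h>0$, put
\[
    R_{i,m}(h):=\frac{U_{i+1}(h)\ldots U_{i+m}(h)-S(mh)}{mh}.
\]
Then $\norm{R_{i,m}(h)}\leq C$, and $R_{i,m}(h)\to\frac1m(B_{i+1}+\ldots+B_{i+m})$ in SOT as $h\to+0$.
\end{lemma}

\begin{proof}
For $m=1$ this follows from~\eqref{eq:duhamel}: the integrand has norm at most $C\norm{y}$ and tends to $B_{i+1}y$ as $0\leq s\leq h\to0$.
In general, by~\eqref{eq:tel},
\[
    R_{i,m}(h)=\frac1m\sum_{k=1}^m U_{i+1}(h)\ldots U_{i+k-1}(h)\;R_{i+k-1,1}(h)\;S(h)^{m-k},
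\]
and all the factors $U_l(h)$ and $S(h)$ are contractions that tend to $I$ in SOT.
\end{proof}

Fix $x\in\Xcal$ and $T>0$.
The orbit $K:=\{S(t)x: t\in[0,T]\}$ is compact.
For a bounded operator $R$ put $\norm{R}_K:=\sup_{y\in K}\norm{Ry}$, so that $\norm{R}_K\leq\norm{R}\norm{x}$.
Taking finite $\varepsilon$-nets, we see that
\begin{itemize}
\item[$(*)$] if uniformly bounded operators converge pointwise on a dense subset of $K$ to a bounded operator, then they converge to it in $\norm{\cdot}_K$.
\end{itemize}
Define the error of the $j$-th block of length $m$, for time steps up to $\delta$, by
\[
    Z_j(m,\delta):=\sup_{0<h\leq\delta}\norm{R_{(j-1)m,\,m}(h)}_K\leq C\norm{x}.
\]

\begin{lemma}\label{l:errors}
\textup{(a)} For fixed $m$ and $\delta$, the $Z_j(m,\delta)$, $j\geq1$, are i.i.d. random variables.

\textup{(b)} $\lim\limits_{m\to\infty}\lim\limits_{\delta\to+0}\Expect Z_1(m,\delta)=0$.
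\end{lemma}

\begin{proof}
(a) Let $\Bcal$ be the set of operators of norm at most $C$.
We have $Z_j(m,\delta)=Z(B_{(j-1)m+1},\ldots,B_{jm})$ for one function $Z$ on $\Bcal^m$.
So we only have to check that $Z$ is measurable on $\Bcal^m$ equipped with the (completed) law of $(B_1,\ldots,B_m)$.
On this probability space the coordinates $B_k$ are strongly measurable.
Strong measurability of bounded operators is preserved by linear combinations, by SOT limits, and by products (approximate the inner vector by simple functions).
The Dyson--Phillips series, with its integrals written as limits of Riemann sums, builds $U_k(h)$ from $B_k$ and $S$ by these operations.
Finally, by continuity, the suprema in $Z$ may be taken over countable sets of $h$ and $y$.

(b) By Lemma~\ref{l:block} and $(*)$,
\[
    \lim_{\delta\to+0}Z_1(m,\delta)=\norm{\frac{B_1+\ldots+B_m}{m}}_K.
\]
As $m\to\infty$, the right-hand side tends to $0$ almost surely.
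This follows from $(*)$ and the classical SLLN for the vectors $B_ky$, with $y$ in a countable dense subset of $K$.
Both sides are bounded by $C\norm{x}$, so dominated convergence, used twice, gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\varepsilon>0$.
By Lemma~\ref{l:errors}(b), choose $m$ and $\delta$ such that the variables $Z_j:=Z_j(m,\delta)$ have expectation less than $\varepsilon$.
Take $n\geq\max(m,T/\delta)$ and write $n=qm+r$ with $0\leq r<m$.
For $t\in(0,T]$ put $h:=t/n\leq\delta$ and
\[
    W_j:=U_{(j-1)m+1}(h)\ldots U_{jm}(h),\qquad j=1,\ldots,q.
\]
By Lemma~\ref{l:block}, replacing the last $r$ factors of $U_1(h)\ldots U_n(h)$ by $S(rh)$ changes this composition by at most $Crh\leq CmT/n$ in norm.
Next, apply~\eqref{eq:tel} with $V_j=W_j$ and $Q=S(mh)$ to the vector $S(rh)x$.
Since $S(t-jmh)x\in K$, we get
\[
    \norm{W_1\ldots W_qS(rh)x-S(t)x}
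    \leq\sum_{j=1}^q\norm{\bigl(W_j-S(mh)\bigr)S(t-jmh)x}
    \leq mh\sum_{j=1}^qZ_j.
\]
As $mh\leq T/q$, and the case $t=0$ is trivial, it follows that
\begin{equation}\label{eq:final}
    \sup_{t\in[0,T]}\norm{U_1(t/n)\ldots U_n(t/n)x-S(t)x}
    \leq T\,\frac{Z_1+\ldots+Z_q}{q}+\frac{CmT\norm{x}}{n}.
\end{equation}
By Lemma~\ref{l:errors}(a) and the scalar SLLN, the right-hand side tends almost surely to $T\Expect Z_1<T\varepsilon$ as $n\to\infty$.
Letting $\varepsilon$ run through $1,\frac12,\frac13,\ldots$ completes the proof.
\end{proof}

\section{Discussion and conclusion}\label{s:concl}

The argument of \cite{DS26} centres the composition at its expectation and expands it over all subsets of $\{1,\ldots,n\}$.
It then uses the $p$-smoothness of the space, a Burkholder-type inequality, the Borel--Cantelli lemma and Chernoff's product formula.
Here all of this is replaced by the identity~\eqref{eq:tel} and the law of large numbers for sums.

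We also avoid two steps that need repair in the arXiv version of \cite{DS26} from January 2026.
The first is the estimate $\norm{e^{-Ls}-I}\leq\gamma se^{\gamma s}$ in the proof of Lemma~3.2 there, which can hold only for bounded $L$.
We compare $U_k(h)$ with $S(h)$ instead of $I$.
The second is the passage from a tail bound for each fixed $t$ to a tail bound for the supremum over $t$, which continuity of the probability alone does not give.
In~\eqref{eq:final} the right-hand side does not depend on $t$, so no such passage is needed.

Compared with \cite{Komagorov}, we use neither Gr\"onwall's inequality nor integration by parts.
The convergence in norm obtained there is false under the assumptions of Theorem~\ref{t:main}, even for $L_0=0$.
Indeed, let $\Xcal=\ell_2$, and let the $L_k$ be diagonal operators whose diagonal entries are independent symmetric signs.
Almost surely, for each $n$ there is a coordinate at which all of $L_1,\ldots,L_n$ have the entry $-1$.
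Hence $\norm{e^{-L_1t/n}\ldots e^{-L_nt/n}-I}=e^t-1$ for all $n$ and $t\geq0$.

Theorem~\ref{t:main} answers the question of \cite[\S4]{DS26} about uniform smoothness: for uniformly bounded i.i.d. perturbations this assumption can be dropped.
Our proof gives no rate of convergence, and it does not address the Central Limit Theorem proposed in the same section of \cite{DS26}.

\end{document}
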